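# Annealed SFBD-OMNI: Strong Convergence to the Information Projection with Vanishing Clean-Sample Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

SFBD-OMNI (Lu, Yu & Lo, 2025) learns a distribution from corrupted samples by alternating posterior reconstruction with mixing in a prior $h$. Its target is the distribution $h^\dagger$ closest to $h$ among those that explain the observations. The existing guarantee reaches $h^\dagger$ only through a double limit, and its $O(1/K)$ rate concerns the corrupted distribution along an iteration that can miss $h^\dagger$. We show that a single run with a vanishing prior weight converges to $h^\dagger$ in Kullback–Leibler divergence. This holds from any initialization whenever $\mathrm{KL}(h^\dagger\|h)<\infty$ and the set of attainable corrupted distributions is closed. Compactness, identifiability and bounds on the kernel are not needed. For a fixed update ratio, a schedule has this property if and only if its weights tend to zero and are not summable. The last iterate fits the observations at rate $o(1/K)$ when $\mathrm{KL}(h\|h^\dagger)$ is also finite. Under a source condition, the errors are $O(1/K)$ for the clean distribution and $O(1/K^2)$ for the corrupted one, and no schedule improves either order in the worst case.

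## 1 Introduction

Diffusion and bridge models can be trained on corrupted data by reconstructing the observations with the current model and retraining on the reconstructions (Bai et al., 2024; Lu, Wu & Yu, 2025; Hosseintabar et al., 2025). At the level of distributions, this is the expectation–maximization (EM), or Richardson–Lucy, iteration. If the corruption discards information, many clean distributions explain the same observations. SFBD-OMNI (Lu, Yu & Lo, 2025) chooses among them by mixing a prior $h$ into each update with weight $\lambda$.

Its convergence theorem leaves two gaps. First, a fixed $\lambda>0$ biases the limit away from the observations, while $\lambda=0$ can select the wrong solution. Second, the rate measures only the fit after corruption. For ill-posed problems, a good fit does not imply a small error before corruption, even when the solution is unique. We therefore ask: *can one run of the algorithm recover the intended clean distribution in a strong sense, and how quickly?*

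In this work, we show that it suffices to let $\lambda$ decrease slowly. Our main result, Theorem 1, proves $\mathrm{KL}(h^\dagger\|p^k)\to0$ on general spaces and identifies exactly which schedules achieve this. The proof treats mixing as an implicit step. The resulting inequality controls a negative moment of the iterate's density, which both selects $h^\dagger$ and supplies the uniform integrability needed for convergence in KL.

We also obtain last-iterate rates with matching lower bounds, a guarantee for priors that do not dominate $h^\dagger$, and strong convergence for fixed $\lambda$. Like the theorem they improve, all results concern exact updates of distributions. Appx B discusses earlier work and the origins of our tools.

## 2 Preliminary

**Corruption model.** Let $X,Y$ be standard Borel spaces and $r$ a Markov kernel from $X$ to $Y$. Write
$$\mathcal Tp=\int r(\cdot\mid x)\,p(dx),\qquad \mathcal T^*\varphi(x)=\int\varphi(y)\,r(dy\mid x).$$
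The observations have law $q=\mathcal Tp_{\rm data}$, and $\mathcal S(q)=\{p\in\mathcal P(X):\mathcal Tp=q\}$. For a prior $h\in\mathcal P(X)$, set
$$F(p)=\mathrm{KL}(q\|\mathcal Tp),\qquad \mathcal J_\lambda(p)=F(p)+\lambda\,\mathrm{KL}(h\|p).\tag{1}$$

**SFBD-OMNI.** Suppose $q\ll\mathcal Tp$. Drawing $y\sim q$ and then $x$ from the posterior under $p$ gives the distribution
$$\mathcal Mp=\mathcal T^*\Big(\frac{dq}{d\mathcal Tp}\Big)\,p.\tag{2}$$
For update ratios $\gamma_k\in(0,1]$ and weights $\lambda_k\ge0$, we study
$$p^{k+1}=(1-\gamma_k)\,p^k+\gamma_k\,\frac{\mathcal Mp^k+\lambda_kh}{1+\lambda_k}.\tag{3}$$
An *initialization* is any $p^0\in\mathcal P(X)$ with $q\ll\mathcal Tp^0$. All iterates are then well defined (Appx D).

With constant parameters, (3) is the recursion analysed by Lu, Yu & Lo (2025, Prop 4). They state that $p^k$ tends to a minimizer $p^*_\lambda$ of $\mathcal J_\lambda$, and that $p_\lambda^*\to h^\dagger=\arg\min_{p\in\mathcal S(q)}\mathrm{KL}(h\|p)$ as $\lambda\to0$. Both arguments extract convergent subsequences by compactness. For the recursion with $\lambda=0$, they show that $\mathrm{KL}(h^\dagger\|p^k)$ is nonincreasing and that
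$$\min_{1\le k\le K}F(p^k)\le\frac{\mathrm{KL}(h^\dagger\|p^0)}{\gamma K}.\tag{4}$$

## 3 The Prior Projection Problem

### 3.1 Projections and closed range

Given $h^\dagger\in\mathcal S(q)$, let $w_p$ denote the density, with respect to $h^\dagger$, of the absolutely continuous part of $p$. We call $h^\dagger$ a *projection* of $h$ if
$$h\ll h^\dagger\qquad\text{and}\qquad\int w_p\,dh\le1\quad\text{for all }p\in\mathcal S(q).\tag{5}$$
This is the usual optimality condition for reverse information projections (Li, 1999; Larsson et al., 2025). When $\mathrm{KL}(h\|h^\dagger)<\infty$, it says exactly that $h^\dagger$ minimizes $\mathrm{KL}(h\|\cdot)$ on $\mathcal S(q)$ (Appx C). It also allows an infinite divergence. For example, if $\mathcal T$ is injective and $h\ll p_{\rm data}$, then $p_{\rm data}$ is a projection.

We say that $\mathcal T$ has *closed range* if the set of probability measures $\mathcal T(\mathcal P(X))$ is closed in total variation. This does not require a continuous inverse.

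**Proposition 1 (Closed range).** *The operator $\mathcal T$ has closed range in each of the following cases.*

1. *$X$ is a compact metric space, $Y$ is Polish, and $x\mapsto r(\cdot\mid x)$ is weakly continuous.*
2. *$X=\mathbb R^d$ and $y=Hx+\epsilon$, where $H$ is any matrix and $\epsilon$ is independent noise with any law, including $\epsilon=0$.*

Proofs appear in the appendices. Case 1 covers pixel masking and Poisson noise on images in $[0,1]^d$. Case 2 covers additive noise, blur, grayscale conversion and compressive sensing.

### 3.2 The order of limits

Setting $\lambda=0$ need not recover $h^\dagger$, even from $p^0=h$. Let $X=\{1,2,3\}$ and $Y=\{0,1\}$, and let $r(1\mid x)$ equal $0,\frac12,1$ for $x=1,2,3$. Take $q$ uniform and $h=(1-2\delta,\delta,\delta)$ with $0<\delta<1/6$.

The solutions are $(\frac{1-t}2,t,\frac{1-t}2)$. Minimizing $-(1-\delta)\log(1-t)-\delta\log t$ gives $h^\dagger(2)=\delta$. On the other hand, with $s=\mathcal Tp(1)$,
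$$\mathcal Mp(2)=\frac{p(2)}{4s(1-s)}\ge p(2),\qquad\mathcal Mh(2)\ge\frac16,\tag{6}$$
where the second bound uses $\mathcal Th(1)=3\delta/2$. For $\gamma=1$ and $\lambda=0$, it follows that $p^k(2)\ge1/6$ for all $k\ge1$, however small $\delta$ is. The limit statement of Lu, Yu & Lo must therefore be read with $k\to\infty$ first. It does not apply to the sequence in (4).

## 4 A Proximal Perspective on Mixing

Define
$$b_k=\frac{\gamma_k\lambda_k}{1+\lambda_k},\qquad A_k=\frac{\gamma_k}{1+(1-\gamma_k)\lambda_k},\qquad B_k=\lambda_kA_k=\frac{b_k}{1-b_k}.$$
Then (3) splits into a damped EM step and a mixing step:
$$m^k=(1-A_k)p^k+A_k\mathcal Mp^k,\qquad p^{k+1}=(1-b_k)m^k+b_kh.\tag{7}$$
The second step minimizes $\mathrm{KL}(m^k\|p)+B_k\mathrm{KL}(h\|p)$ over $p$, so it is a right Bregman proximal step (see Modrzyk et al., 2026). This suggests measuring its effect at the new iterate. For a projection $h^\dagger$, put
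$$D(p)=\mathrm{KL}(h^\dagger\|p)=-\int\log w_p\,dh^\dagger,\qquad R(p)=\int\frac{dh}{w_p}.$$
We abbreviate $D(p^k)$, $F(p^k)$ and $R(p^k)$ to $D_k$, $F_k$ and $R_k$.

**Proposition 2 (One-step inequality).** *If $D_k<\infty$, then $D_{k+1}<\infty$ and, with the convention $0\cdot\infty=0$,*
$$D_{k+1}+B_k\,(R_{k+1}-1)\le D_k-A_kF_k.\tag{8}$$

On $\mathcal S(q)$, condition (5) and Jensen's inequality give $R\ge1$. The next result shows that $F$ and $R$ together control the clean error, even outside $\mathcal S(q)$.

**Proposition 3 (Control of the clean error).** *Suppose $\mathcal T$ has closed range and $\mathrm{KL}(h^\dagger\|h)<\infty$. For every $\varepsilon>0$ there is $\kappa\in(0,1)$ such that*
$$F(p)\le\kappa\ \text{ and }\ R(p)\le1+\kappa\quad\Longrightarrow\quad D(p)\le\varepsilon.$$

## 5 Annealed SFBD-OMNI

**Annealed SFBD-OMNI.** At step $k$, fit the posterior model to the current sample set and refresh a fraction $\gamma_k$ of that set. Each new sample comes from $h$ with probability $\lambda_k/(1+\lambda_k)$, and is otherwise a reconstruction of a corrupted observation. This implements (3) with black-box access to the corruption. Our main result is the following.

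**Theorem 1 (Convergence to the projection).** *Suppose $\mathcal T$ has closed range and $h$ has a projection $h^\dagger$ with $\mathrm{KL}(h^\dagger\|h)<\infty$. If*
$$\lambda_k\to0\qquad\text{and}\qquad\sum_k\gamma_k\lambda_k=\infty,\tag{9}$$
*then, from every initialization,*
$$\lim_{k\to\infty}\mathrm{KL}(h^\dagger\|p^k)=0.$$
*In particular, $p^k\to h^\dagger$ in total variation.*

*Conversely, suppose $\inf_k\gamma_k>0$ and (9) fails. Then there is a problem satisfying these hypotheses, with $|X|\le3$ and $p^0=h$, for which $p^k\not\to h^\dagger$.*

The schedule need not be monotone or depend on the problem, and the minimizers $p_\lambda^*$ need not exist. The theorem also gives strong recovery for identifiable corruptions.

**Corollary 1 (Identifiable corruptions).** *Suppose $\mathcal T$ is injective with closed range, $h\ll p_{\rm data}$, and $\mathrm{KL}(p_{\rm data}\|h)<\infty$. Under (9), $\mathrm{KL}(p_{\rm data}\|p^k)\to0$.*

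For example, take additive noise on $\mathbb R^d$ whose characteristic function has no zeros. A standard Gaussian prior then recovers, in KL, every positive density with finite second moment and finite differential entropy. No smoothness is needed.

**Convergence rates.** We say that $h^\dagger\in\mathcal S(q)$ satisfies the *source condition* if there are $c>0$ and a bounded measurable $\varphi$ on $Y$ such that
$$h=(\mathcal T^*\varphi)\,h^\dagger,\qquad\mathcal T^*\varphi\ge c\ \text{ on }X.\tag{10}$$
Write $\Omega=\sup\varphi-\inf\varphi$. The function $\varphi$ is a Lagrange multiplier for the constraint $\mathcal Tp=q$, and (10) implies (5). If $X$ is finite and both $h$ and $p_{\rm data}$ have full support, (10) holds automatically with $c=\min_xh(x)$ (Appx C).

**Proposition 4 (Last-iterate rates).** *Let $\gamma_k=\gamma$ and $K\ge1$.*

1. *Suppose $h^\dagger$ is a projection, and $\mathrm{KL}(h^\dagger\|h)$ and $\mathrm{KL}(h\|h^\dagger)$ are finite. For $p^0=h$ and $\lambda_k=1/(1+\gamma k)$,*
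$$\mathrm{KL}(q\|\mathcal Tp^K)\le\frac{8\,\mathrm{KL}(h^\dagger\|h)+4\,\mathrm{KL}(h\|h^\dagger)}{\gamma K}.$$
*If $\mathcal T$ has closed range, the left side is $o(1/K)$.*

2. *Suppose (10) holds and $D_0<\infty$. Put $\Gamma=D_0/c+\Omega^2/c^2$. For $\lambda_k=6/(6+c\gamma k)$,*
$$\mathrm{KL}(h^\dagger\|p^K)\le\frac{102\,\Gamma}{\gamma K},\qquad\mathrm{KL}(q\|\mathcal Tp^K)\le\frac{96\,\Gamma}{(\gamma K)^2}.\tag{11}$$
*The schedule $\lambda_k=\log(k+3)/(k+3)$, which does not use $c$, gives the orders $O(\log K/K)$ and $O(\log^2K/K^2)$.*

In part 2, the initialization $p^0=h$ has $D_0\le\log(1/c)$.

**General priors.** An empirical prior may miss part of the support of $h^\dagger$, so that $\mathrm{KL}(h^\dagger\|h)=\infty$. A single run still solves the projection problem if the initialization covers $h^\dagger$.

**Proposition 5 (General priors).** *Suppose $\mathcal T$ has closed range, $h^\dagger$ is a projection, and $\mathrm{KL}(h\|h^\dagger)$ and $\mathrm{KL}(h^\dagger\|p^0)$ are finite. Let $\gamma_k=\gamma$ and $\lambda_k=(k+1)^{-\beta}$ with $0<\beta<1$. Then*
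$$\mathrm{KL}(q\|\mathcal Tp^K)=o(K^{-\beta}),\qquad\mathrm{KL}(h\|p^K)\to\mathrm{KL}(h\|h^\dagger),$$
*and $w_{p^K}\to1$ in $h$-measure. If $h^\dagger\ll h$, then $p^K\to h^\dagger$ in total variation. In case 1 of Prop 1, every weak cluster point is a projection, so $p^K\to h^\dagger$ weakly if the projection is unique.*

**Fixed weights.** The guarantee for constant $\lambda$ can also be made strong, with no assumption on the kernel.

**Proposition 6 (Fixed weight).** *Let $\gamma_k=\gamma$ and $\lambda_k=\lambda>0$. Suppose $p_\lambda^*$ minimizes $\mathcal J_\lambda$ with finite value and $\mathrm{KL}(p_\lambda^*\|h)<\infty$. Then $\mathrm{KL}(p_\lambda^*\|p^k)\to0$ from every initialization. If $h\ge c\,p_\lambda^*$ for some $c>0$ and $p^0=h$, then*
$$\mathrm{KL}(p_\lambda^*\|p^k)\le\Big(1-\frac{c\gamma\lambda}{1+\lambda}\Big)^k\log\frac1c.$$

**Comparison to existing guarantees.** Theorem 1 and Prop 5 replace the double limit of Lu, Yu & Lo (2025) by a single run, and Theorem 1 gives convergence in KL without compactness. Prop 4 retains the order of (4), at the last iterate of a run that does reach $h^\dagger$. We do not claim that $D_k$ decreases at every step.

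The $O(1/K)$ bounds of Aubin-Frankowski et al. (2022), Hosseintabar et al. (2025) and Modrzyk et al. (2026) concern objective values. For Gaussian noise, Lu, Lo & Yu (2026) control the characteristic function of the clean distribution. Hosseintabar et al. (2025) and Modi et al. (2026) obtain linear convergence of the clean KL error by assuming that it is at most a constant multiple of the corrupted error on a class containing the iterates. Neither Theorem 1 nor (11) uses such an inequality.

## 6 Worst-Case Study

**Optimality of the rates.** The orders in (11) cannot be improved uniformly by any choice of weights, even one that depends on the problem and the horizon.

**Proposition 7 (Lower bounds).** *Let $\gamma_k=\gamma$ and $\gamma K\ge1$. There is a two-point problem satisfying (10) with $c=1/2$ and $\Omega=2$ such that, from $p^0=h$, every sequence $\lambda_k\ge0$ gives*
$$\mathrm{KL}(h^\dagger\|p^K)\ge\frac1{15\,\gamma K},\qquad\mathrm{KL}(q\|\mathcal Tp^K)\ge\frac1{60\,(\gamma K)^2}.$$

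**Role of the assumptions.** The condition $\mathrm{KL}(h^\dagger\|h)<\infty$ cannot be dropped from Theorem 1. If $r(\cdot\mid x)\le L\,r(\cdot\mid x')$ for all $x,x'$, then $\mathcal Mp\le Lp$. Starting from $h$ gives $p^k\le L^kh$, so an infinite initial divergence stays infinite. Closed range cannot be dropped either.

**Proposition 8 (Failure without closed range).** *There are an injective $\mathcal T$ on a countable space, a prior with $dh/dp_{\rm data}$ bounded above and away from zero, and a schedule satisfying (9), such that $p^0=h$ and $p^k\not\to p_{\rm data}$.*

## 7 Discussion

A vanishing, non-summable prior weight removes the bias of SFBD-OMNI while preserving its selection rule. It also forces convergence of the clean distribution in KL, including for ill-posed corruptions.

The analysis does not include sampling or network approximation errors. The distance from $h^\dagger$ to $p_{\rm data}$ depends on the quality of the prior, and an empirical prior on a continuous space may have no projection at all. Finally, Prop 7 concerns iterations of the form (3), and does not constrain methods with other access to the kernel.

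## A LLM usage

This paper, including its proofs, was written by a language model.

## B Related Work

Convergence of EM for mixture weights on finite spaces is classical, and Lemma 1 below is the inequality of Csiszár & Tusnády (1984). Byrne (1993) studied the objective (1) and proved convergence of (3) in finite dimension for $\gamma=1$ and fixed $\lambda$. For integral equations, the standard results give monotonicity, convergence of the residual, and weak convergence under further assumptions (Resmerita et al., 2007; Chae et al., 2017; Clason et al., 2018). Chae et al. also remark that uniqueness should yield strong convergence. Monotonicity by itself, however, shows only that the divergence has a limit.

Obtaining strong convergence from a vanishing anchor is Halpern's idea (1967). Conditions of the form (9) are known to suffice for averaged nonexpansive maps (Suzuki, 2007) and for Tikhonov-regularized gradient flows in Hilbert space (Cominetti et al., 2008). Scherzer (1998) added an anchor to the Landweber iteration. Related non-summability criteria appear in self-consuming training without a corruption channel (Hardt, 2026; Turgeman & Tirer, 2026).

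Bregman versions of Halpern's theorem (Suantai et al., 2012; Martín-Márquez et al., 2013) are set in reflexive spaces and match the averaging rule to the divergence that the operator decreases. For EM, the matching rule is a geometric mean of densities. SFBD-OMNI takes an arithmetic mean, which can be implemented by pooling samples. As a result, it selects its limit by $\mathrm{KL}(h\|\cdot)$, whereas EM decreases $\mathrm{KL}(h^\dagger\|\cdot)$. Props 2 and 3 connect these two quantities.

Compactness through convex combinations, as in Lemma 2, is a standard tool for reverse information projections (Larsson et al., 2025). The passage from (10) to (19) follows the usual source-condition argument of convex regularization (Burger & Osher, 2004).

## C Theoretical results related to the projection

Throughout the appendices, $f=dh/dh^\dagger$ and $\psi(t)=t-1-\log t\ge0$. When $\mathrm{KL}(h\|h^\dagger)<\infty$, define
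$$\Delta(p):=\mathrm{KL}(h\|p)-\mathrm{KL}(h\|h^\dagger)=-\int\log w_p\,dh.$$
The integral is well defined because $f\log^+w_p\le f\log^+f+w_p$.

**Characterization of minimizers.** Suppose $h^\dagger$ minimizes $\mathrm{KL}(h\|\cdot)$ on $\mathcal S(q)$ with finite value. For $p\in\mathcal S(q)$ and $0<t\le1/2$, comparison with $(1-t)h^\dagger+tp$ gives
$$\int t^{-1}\log\big(1+t(w_p-1)\big)\,dh\le0.$$
The integrands are bounded below and increase to $w_p-1$ as $t\downarrow0$. This proves (5). Conversely, (5) and Jensen's inequality give $\Delta\ge0$ on $\mathcal S(q)$.

**The source condition.** Under (10), every $p\in\mathcal S(q)$ satisfies
$$\int w_p\,dh\le\int\mathcal T^*\varphi\,dp=\int\varphi\,dq=\int\mathcal T^*\varphi\,dh^\dagger=1.$$
Thus (5) holds. Also $c\le1$, and $\mathrm{KL}(h\|h^\dagger)<\infty$ since $f$ is bounded.

Now let $X$ be finite, with $h$ and $p_{\rm data}$ of full support. A minimizer $h^\dagger$ exists and has full support. Every $z\in\ker\mathcal T$ has total mass zero, so $h^\dagger+tz\in\mathcal S(q)$ for small $|t|$. Differentiating at $t=0$ gives $f\perp\ker\mathcal T$. The subspace $\{\mathcal T^*\varphi:\varphi\text{ bounded}\}$ of $\mathbb R^X$ has orthogonal complement $\ker\mathcal T$, and hence contains $f$. Finally, $f\ge\min_xh(x)$.

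**Proof of Prop 1.** In case 1, $\mathcal P(X)$ is weakly compact and $\mathcal T$ is weakly continuous. Its image is weakly compact, and therefore closed in total variation.

In case 2, let $\nu$ be the law of $\epsilon$. Suppose $\mathcal Tp_n=(H_\#p_n)*\nu\to q'$ in total variation. The measures $H_\#p_n$ are tight, because
$$\Pr(|Hx|>2t)\le\Pr(|y|>t)+\Pr(|\epsilon|>t).$$
A weak subsequential limit $\mu$ is carried by the closed subspace $\operatorname{range}H$ and satisfies $\mu*\nu=q'$. Thus $q'=\mathcal T(H^+_\#\mu)$, where $H^+$ is the pseudoinverse. ∎

## D Theoretical results related to the mixing step

For $q\ll\mathcal Tp$, define
$$\Pi_p(dx,dy)=\frac{dq}{d\mathcal Tp}(y)\,p(dx)\,r(dy\mid x).$$
Its marginals are $\mathcal Mp$ and $q$, and its conditional law of $x$ given $y$ is that of $p\otimes r$. It is absolutely continuous with respect to $p\otimes r$ and is carried by $\{d\mathcal Mp/dp>0\}\times Y$. Hence $\Pi_p\ll\mathcal Mp\otimes r$, and so $q\ll\mathcal T\mathcal Mp$. This shows that (3) is well defined.

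**Lemma 1 (Csiszár–Tusnády).** *Let $q$ be any distribution on $Y$. If $F(u)<\infty$ and $q\ll\mathcal Tp$, then*
$$F(p)+\mathrm{KL}(\mathcal Mu\|\mathcal Mp)+\mathrm{KL}(\mathcal Mu\|u)\le F(u)+\mathrm{KL}(\mathcal Mu\|p).\tag{12}$$

*Proof.* Apply the chain rule to $\mathrm{KL}(\Pi_u\|p\otimes r)$, conditioning first on $y$ and then on $x$:
$$F(p)+\mathrm{KL}(\Pi_u\|\Pi_p)=\mathrm{KL}(\mathcal Mu\|p)+\mathrm{KL}(\Pi_u\|\mathcal Mu\otimes r).$$
Taking $p=u$ shows that the last term equals $F(u)-\mathrm{KL}(\mathcal Mu\|u)$, with both quantities finite. Data processing gives $\mathrm{KL}(\Pi_u\|\Pi_p)\ge\mathrm{KL}(\mathcal Mu\|\mathcal Mp)$. ∎

Apply (12) first with $p=\mathcal Mu$ and then with $u=h^\dagger=\mathcal Mh^\dagger$. By convexity,
$$F(m^k)\le F_k,\qquad D(m^k)+A_kF_k\le D_k.\tag{13}$$

For $\lambda>0$, Lemma 1 also applies to the kernel $(r(\cdot\mid x)\oplus\lambda\delta_x)/(1+\lambda)$ with values in the disjoint union $Y\sqcup X$, and to the data $(q\oplus\lambda h)/(1+\lambda)$. The objective becomes $\mathcal J_\lambda/(1+\lambda)$, and the EM map becomes $\mathcal M_\lambda p=(\mathcal Mp+\lambda h)/(1+\lambda)$. Thus, if $\mathcal J_\lambda(u)<\infty$, $q\ll\mathcal Tp$ and $h\ll p$, then
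$$\frac{\mathcal J_\lambda(p)-\mathcal J_\lambda(u)}{1+\lambda}+\mathrm{KL}(\mathcal M_\lambda u\|\mathcal M_\lambda p)+\mathrm{KL}(\mathcal M_\lambda u\|u)\le\mathrm{KL}(\mathcal M_\lambda u\|p).\tag{14}$$
Taking $p=\mathcal M_\lambda u$ and using convexity gives
$$\mathcal J_{\lambda_k}(p^{k+1})\le\mathcal J_{\lambda_k}(p^k).\tag{15}$$

**Proof of Prop 2.** Write $v=w_{m^k}$ and $w=w_{p^{k+1}}=(1-b_k)v+b_kf$. By (13), $D(m^k)<\infty$. Since $w\ge(1-b_k)v$ and $b_k<1$, also $D_{k+1}<\infty$. The inequality $-\log t\ge1-t$ gives
$$D(m^k)-D_{k+1}\ge\int\Big(1-\frac vw\Big)dh^\dagger=\frac{b_k}{1-b_k}\int\Big(\frac fw-1\Big)dh^\dagger=B_k(R_{k+1}-1).$$
Combining this with (13) proves (8). ∎

The next lemma extends (5) to approximate solutions. Closed range enters the convergence proofs only through this lemma.

**Lemma 2.** *Suppose $\mathcal T$ has closed range, $h^\dagger$ is a projection, and $F(p_n)\to0$. For every $L\ge1$,*
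$$\limsup_n\int(w_{p_n}\wedge L)\,dh\le1.$$

*Proof.* Pass to a subsequence along which the integrals tend to their limit superior $\ell$ and $w_{p_n}\wedge L$ converges weakly in $L^2(h^\dagger)$ to some $z$. By Mazur's lemma, there are finite convex combinations $z_n$ of $\{w_{p_j}\wedge L:j\ge n\}$ that converge to $z$ in norm. Since $0\le z_n\le L$ and $h\ll h^\dagger$, we have $\int z\,dh=\ell$.

Let $\bar p_n$ be the corresponding convex combinations of the $p_j$. Then $s_n=\bar p_n-z_nh^\dagger$ is a nonnegative measure. Pinsker's inequality gives $\mathcal T\bar p_n\to q$ in total variation, so
$$\mathcal Ts_n\to q-\mathcal T(zh^\dagger)\quad\text{in total variation}.$$
This limit equals $\mathcal Ts$ for some finite nonnegative measure $s$. Indeed, if its mass is zero, take $s=0$. Otherwise normalize the $s_n$ and use closed range.

Therefore $p=zh^\dagger+s$ belongs to $\mathcal S(q)$ and satisfies $w_p\ge z$. Condition (5) gives $\ell\le1$. ∎

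**Proof of Prop 3.** It suffices to show that $D(p_n)\to0$ whenever $F(p_n)\to0$ and $R(p_n)\le1+1/n$. Write $w_n=w_{p_n}$.

*Convergence in measure.* The function $\chi(t)=t+1/t-2$ is nonnegative, vanishes only at $1$, and is increasing on $[1,\infty)$. For $L\ge2$, the bound $1/(w_n\wedge L)\le1/w_n+1/L$ gives
$$\int\chi(w_n\wedge2)\,dh\le\int\chi(w_n\wedge L)\,dh\le\int(w_n\wedge L)\,dh+R(p_n)+\frac1L-2.$$
By Lemma 2, the limit superior is at most $1/L$. Letting $L\to\infty$ shows that $w_n\to1$ in $h$-measure. Since $h^\dagger\ll h$, the same holds in $h^\dagger$-measure.

*Uniform integrability.* We have
$$\log^+(1/w_n)\le\log^+(1/f)+\log^+(f/w_n).$$
The first term on the right is $h^\dagger$-integrable because $\mathrm{KL}(h^\dagger\|h)<\infty$. The second is bounded in $L^2(h^\dagger)$, because $(\log^+t)^2\le t$ and
$$\int\frac f{w_n}\,dh^\dagger=R(p_n)\le2.$$
Vitali's theorem now gives $0\le D(p_n)\le\int\log^+(1/w_n)\,dh^\dagger\to0$. ∎

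## E Theoretical results related to annealed SFBD-OMNI

### E.1 Proof of Theorem 1

**Sufficiency.** Some $b_j$ is positive. Then $p^{j+1}\ge b_jh$, so $D_{j+1}<\infty$, and all later $D_k$ are finite by Prop 2.

Fix $\varepsilon>0$ and take $\kappa$ from Prop 3. Consider $k$ large enough that $D_k<\infty$ and $\lambda_k\le\kappa/4$. By (7) and (13),
$$F_{k+1}\le F(m^k)-\log(1-b_k)\le F_k+\log(1+B_k)\le F_k+\kappa/4.$$
Suppose that $D_{k+1}>\varepsilon$. There are two cases.

- If $F_k\le\kappa/2$, then $F_{k+1}\le\kappa$. Prop 3 forces $R_{k+1}>1+\kappa$, and (8) gives $D_{k+1}\le D_k-\kappa B_k$.
- If $F_k>\kappa/2$, then $A_kF_k\ge2B_k$. Since $R_{k+1}\ge0$, (8) gives $D_{k+1}\le D_k-B_k$.

Hence, for all large $k$,
$$D_{k+1}\le\max\{\varepsilon,\ D_k-\kappa B_k\}.$$
We have $\sum_kB_k=\infty$ by (9), since $B_k\ge\gamma_k\lambda_k/(1+\lambda_k)$. Thus $D_k$ eventually enters $[0,\varepsilon]$ and stays there. Convergence in total variation follows from Pinsker's inequality.

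**Necessity.** Suppose first that $\lambda_k\not\to0$. Then $b_k\not\to0$, because $\inf_k\gamma_k>0$. Take the identity kernel on two points, with distinct $q$ and $h$ of full support. Here $h^\dagger=q$, $\mathcal Mp=q$, and
$$p^{k+1}-q=(1-\gamma_k)(p^k-q)+b_k(h-q).$$
This rules out $p^k\to q$.

Suppose next that $\sum_k\gamma_k\lambda_k<\infty$. Then
$$\eta:=\frac{\gamma_0}{6(1+\lambda_0)}\prod_{k\ge1}(1-b_k)>0.$$
In the example of Sec 3.2, (6) gives $p^1(2)\ge\gamma_0/(6(1+\lambda_0))$ and $p^{k+1}(2)\ge(1-b_k)p^k(2)$. Choosing $\delta<\eta$ gives $p^k(2)\ge\eta>h^\dagger(2)$ for all $k\ge1$. ∎

Corollary 1 follows by taking $h^\dagger=p_{\rm data}$.

### E.2 Last-iterate estimates

In this subsection, $h^\dagger$ is a projection with $\mathrm{KL}(h\|h^\dagger)<\infty$. For $\mu>0$, define
$$W(\mu)=\sup_{p\in\mathcal P(X)}\{-F(p)-\mu\Delta(p)\}.$$
Then $0\le W(\mu)\le\mu\,\mathrm{KL}(h\|h^\dagger)$. Along the iteration, put
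$$V_k=D_k-A_kF_k,\qquad E_k=F_{k+1}+\lambda_k\Delta(p^{k+1}).$$
Data processing gives $F_k\le D_k$, so $0\le V_k\le D_k$ whenever $D_k$ is finite.

**Lemma 3.** *Let $\gamma_k=\gamma$, let $\lambda_k\in(0,1]$ be nonincreasing, and suppose $D_0<\infty$. Then*
$$V_{k+1}\le V_k-A_kE_k.\tag{16}$$
*For $K\ge1$ and $j=\lfloor K/2\rfloor$,*
$$\max\{F_K,E_{K-1}\}\le\frac{8V_j}{\gamma K}+W(2\lambda_j).\tag{17}$$

*Proof.* The sequence $A_k$ is nondecreasing and lies in $[\gamma/2,\gamma]$. Also $\Delta\le R-1$, because $\log t\le t-1$. By (8),
$$V_{k+1}\le D_{k+1}-A_kF_{k+1}\le V_k-B_k\Delta(p^{k+1})-A_kF_{k+1},$$
which is (16).

Set $\mu=2\lambda_j$. For $k\ge1$, both $F_k$ and $\Delta(p^k)$ are finite, the latter because $p^k\ge b_{k-1}h$. For such an iterate $p$ and $0\le t<\mu$, define
$$Z(p,t)=\frac{F(p)+t\Delta(p)+W(\mu)}{\mu-t}=\frac{F(p)+\mu\Delta(p)+W(\mu)}{\mu-t}-\Delta(p).$$
The second numerator is nonnegative by the definition of $W$. Hence $Z(p,t)$ is nondecreasing in $t$, and $Z(p,t)\ge Z(p,0)\ge0$.

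Put $Z_k=Z(p^{k+1},\lambda_k)$ for $k\ge j$. For $k>j$, (15) gives
$$Z_k\le Z(p^k,\lambda_k)\le Z(p^k,\lambda_{k-1})=Z_{k-1}.$$
Let $\Sigma=\sum_{k=j}^{K-1}A_k\ge\gamma K/4$. Summing (16) and using $\mu-\lambda_k\ge\mu/2$ gives
$$\frac\mu2\,Z_{K-1}\Sigma\le\sum_{k=j}^{K-1}A_k\big(E_k+W(\mu)\big)\le V_j+W(\mu)\Sigma.$$
Both $F_K+W(\mu)$ and $E_{K-1}+W(\mu)$ are at most $\mu Z_{K-1}$. This proves (17). ∎

**Lemma 4.** *Suppose $\mathcal T$ has closed range. If $F(p_n)\to0$, then $\liminf_n\Delta(p_n)\ge0$. If also $\Delta(p_n)\to0$, then $w_{p_n}\to1$ in $h$-measure. Moreover, $W(\mu)=o(\mu)$ as $\mu\downarrow0$.*

*Proof.* Let $\tau(L)=\sup_p\int\log^+(w_p/L)\,dh$, and take $L,N\ge1$. On $\{f\le N\}$, use $f\log^+(w_p/L)\le Nw_p/L$. On $\{f>N\}$, use $\log^+w_p\le\log f+\sqrt{w_p/f}$ and the Cauchy–Schwarz inequality. Since $\int w_p\,dh^\dagger\le1$,
$$\tau(L)\le\frac NL+\int_{f>N}\log f\,dh+\sqrt{h(f>N)}.$$
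Letting $L\to\infty$ and then $N\to\infty$ shows that $\tau(L)\to0$. For $L\ge2$,
$$\begin{aligned}\Delta(p)&=\int\psi(w_p\wedge L)\,dh+1-\int(w_p\wedge L)\,dh-\int\log^+(w_p/L)\,dh\\&\ge\int\psi(w_p\wedge2)\,dh+1-\int(w_p\wedge L)\,dh-\tau(L).\end{aligned}\tag{18}$$
Apply Lemma 2 and let $L\to\infty$ to obtain the first two assertions.

If the last assertion failed, there would be $\varepsilon>0$, $\mu_n\downarrow0$ and $p_n$ with $F(p_n)+\mu_n\Delta(p_n)\le-\varepsilon\mu_n$. Then $F(p_n)\le\mu_n\mathrm{KL}(h\|h^\dagger)\to0$ and $\Delta(p_n)\le-\varepsilon$, contradicting the first assertion. ∎

### E.3 Proof of Prop 4

**Part 1.** Convexity and (13) give $D_{k+1}\le(1-b_k)D_k+b_kD(h)$. Hence $D_k\le D_0=D(h)$ for all $k$. For $j=\lfloor K/2\rfloor$, we have $\lambda_j\le2/(\gamma K)$. The explicit bound follows from (17) and $W(\mu)\le\mu\,\mathrm{KL}(h\|h^\dagger)$.

With closed range, Theorem 1 gives $V_j\to0$, and Lemma 4 gives $W(2\lambda_j)=o(1/K)$. Thus (17) gives $F_K=o(1/K)$.

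**Part 2.** Write $p=w_ph^\dagger+p_s$, with $p_s$ singular to $h^\dagger$. By (10),
$$\begin{aligned}\Delta(p)+\int\varphi\,d(\mathcal Tp-q)&=\int f\,\psi(w_p)\,dh^\dagger+\int\mathcal T^*\varphi\,dp_s\\&\ge c\Big(\int\psi(w_p)\,dh^\dagger+p_s(X)\Big)=c\,D(p).\end{aligned}$$
Pinsker's inequality bounds the integral on the left by $\Omega\sqrt{F(p)/2}$. Since $t-\mu\Omega\sqrt{t/2}\ge-\mu^2\Omega^2/8$ for all $t\ge0$,
$$F(p)+\mu\Delta(p)\ge\mu c\,D(p)-\mu^2\Omega^2/8.\tag{19}$$
In particular, $W(\mu)\le\mu^2\Omega^2/8$. Combining (16), (19) and $D_{k+1}\ge V_{k+1}$ gives
$$(1+cB_k)V_{k+1}\le V_k+B_k\lambda_k\Omega^2/8.\tag{20}$$

Let $C=D_0+\Omega^2/(4c)$. We prove $V_k\le C\lambda_k$ by induction. It holds at $k=0$, since $\lambda_0=1$. Put $t=k+6/(c\gamma)\ge6$ and $\xi=cB_k$. Then
$$\xi\ge\frac3t\ge\frac2{t-1},\qquad\frac{\lambda_{k+1}}{\lambda_k}\ge\frac t{t+1}.\tag{21}$$
Using $\Omega^2/8\le cC/2$ in (20),
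$$V_{k+1}\le C\lambda_k\,\frac{1+\xi/2}{1+\xi}\le C\lambda_k\,\frac t{t+1}\le C\lambda_{k+1}.$$

For $j=\lfloor K/2\rfloor$, we have $\lambda_j\le12/(c\gamma K)$. Thus (17) gives
$$F_K\le\frac{96C/c+72\Omega^2/c^2}{(\gamma K)^2}=\frac{96\Gamma}{(\gamma K)^2}.$$
Consequently,
$$D_K\le V_K+\gamma F_K\le\frac{6\Gamma}{\gamma K}+\frac{96\Gamma}{\gamma K^2}\le\frac{102\Gamma}{\gamma K}.$$

The schedule $\lambda_k=\log(k+3)/(k+3)$ is nonincreasing and satisfies (21) with $t=k+3$ for all large $k$. Starting the induction there with a larger $C$ gives $V_k=O(\lambda_k)$. Then (17) gives $F_K=O(\lambda_K/K+\lambda_K^2)$, and so $D_K=O(\lambda_K)$. ∎

### E.4 Proof of Prop 5

Since $E_k\ge-W(\lambda_k)$, (16) and Lemma 4 give
$$V_j\le V_0+\sum_{k<j}W(\lambda_k)=o(j^{1-\beta}).$$
By (17), $\max\{F_K,E_{K-1}\}=o(K^{-\beta})$. As $E_{K-1}\ge K^{-\beta}\Delta(p^K)$, we obtain $\limsup_K\Delta(p^K)\le0$. Lemma 4 now gives $\Delta(p^K)\to0$ and $w_{p^K}\to1$ in $h$-measure.

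If $h^\dagger\ll h$, the total variation distance $\int(1-w_{p^K})^+dh^\dagger$ tends to zero by bounded convergence. In the compact case, every weak cluster point lies in $\mathcal S(q)$ by continuity of $\mathcal T$. It minimizes $\mathrm{KL}(h\|\cdot)$ there by weak lower semicontinuity. ∎

### E.5 Proof of Prop 6

Write $p^*=p_\lambda^*$ and $b=\gamma\lambda/(1+\lambda)$. In this proof, $w_p$ is taken with respect to $p^*$, which is equivalent to $h$.

Let $\mathcal J_\lambda(p)<\infty$. Comparing $p^*$ with $(1-t)p^*+tp$ and using convexity of $F$ gives
$$\lambda\int t^{-1}\log\big(1+t(w_p-1)\big)\,dh\le F(p)-F(p^*).$$
Letting $t\downarrow0$ as in Appx C gives $\lambda\int(w_p-1)\,dh\le F(p)-F(p^*)$. Therefore
$$\mathcal J_\lambda(p)-\mathcal J_\lambda(p^*)\ge\lambda\int\psi(w_p)\,dh.$$

Inequality (14), with $u=p^*$ and $p=\mathcal M_\lambda p^*$, shows that $\mathcal M_\lambda p^*=p^*$. For $k\ge1$, we have $p^k\ge bh$, so $\mathrm{KL}(p^*\|p^k)<\infty$. Applying (14) with $u=p^*$ and $p=p^k$, and then using convexity, gives
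$$\mathrm{KL}(p^*\|p^{k+1})\le\mathrm{KL}(p^*\|p^k)-b\int\psi(w_{p^k})\,dh.\tag{22}$$
The integrals are therefore summable, and $w_{p^k}\to1$ in $p^*$-measure. Moreover,
$$\log^+(1/w_{p^k})\le\log(1/b)+\log^+(dp^*/dh)\in L^1(p^*).$$
Dominated convergence proves the first assertion.

If $p^0=h$, then (22) also holds at $k=0$, and $p^k\ll p^*$ for every $k$. When $h\ge cp^*$,
$$\int\psi(w_{p^k})\,dh\ge c\int\psi(w_{p^k})\,dp^*=c\,\mathrm{KL}(p^*\|p^k).$$
Iterate (22) and use $\mathrm{KL}(p^*\|h)\le\log(1/c)$. ∎

## F Theoretical results related to the worst-case study

**Proof of Prop 7.** Let $X=Y=\{-1,1\}$, $\sigma=(4\gamma K)^{-1/2}\le1/2$, and $r(y\mid x)=(1+\sigma xy)/2$. Take $p_{\rm data}$ uniform and $h(x)=(1+\sigma x)/2$. The kernel is injective, so $h^\dagger$ is uniform. Condition (10) holds with $\varphi(y)=1+y$ and $c=1/2$.

If $p$ has mean $\mu\ge0$, then $\mathcal Tp$ has mean $\sigma\mu$, and $\mathcal Mp$ has mean
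$$\frac12\Big(\frac{\mu+\sigma}{1+\sigma\mu}+\frac{\mu-\sigma}{1-\sigma\mu}\Big)=\frac{(1-\sigma^2)\mu}{1-\sigma^2\mu^2}\ge(1-\sigma^2)\mu.$$
With $a_k=\gamma-b_k$, the means of the iterates therefore satisfy
$$\mu_0=\sigma,\qquad\mu_{k+1}\ge(1-b_k-a_k\sigma^2)\mu_k+b_k\sigma.$$
The coefficient of $\mu_k$ is nonnegative and $a_k\le\gamma$. Induction gives $\mu_k\ge\sigma(1-\gamma\sigma^2)^k$, and Bernoulli's inequality gives $\mu_K\ge3\sigma/4$. Hence
$$D_K=-\tfrac12\log(1-\mu_K^2)\ge\frac9{128\,\gamma K},\qquad F_K=-\tfrac12\log(1-\sigma^2\mu_K^2)\ge\frac9{512\,(\gamma K)^2}.$$
These imply the stated bounds. ∎

**Proof of Prop 8.** Let $X=Y=\{0,1,2,\dots\}$ and
$$r(\cdot\mid0)=\delta_0,\qquad r(\cdot\mid1)=\tfrac12(\delta_0+\delta_1),\qquad r(\cdot\mid n)=(1-\tfrac1n)\delta_1+\tfrac1n\delta_n\quad(n\ge2).$$
The measure $\mathcal Tp$ determines $p(n)$ for $n\ge2$, then $p(1)$, and then $p(0)$. Thus $\mathcal T$ is injective.

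Let $p_{\rm data}(n)=2^{-n-1}$, and let $h$ agree with $p_{\rm data}$ except that $h(0)=0.7$ and $h(1)=0.05$. Then $h^\dagger=p_{\rm data}$. For $n\ge2$, put
$$u_n=p_{\rm data}+0.1(\delta_0-2\delta_1+\delta_n).$$
We have $\mathcal Tu_n=q+0.1(\delta_n-\delta_1)/n$. Since $q(1)\ge1/4$, it follows that $\mathcal Tu_n\ge(1-0.4/n)q$. Hence $F(u_n)\to0$, while
$$\Delta(u_n)\le-0.7\log1.2+0.05\log5<-0.045.$$

Take $\gamma_k=1$, and suppose the weight is held at some $\lambda>0$ from a given step onward. Each $\mathcal M_\lambda u_n$ is bounded by a multiple of $h$, so its divergence from the subsequent iterates is finite. Telescoping (14) with $u=u_n$ gives $\liminf_k\mathcal J_\lambda(p^k)\le\mathcal J_\lambda(u_n)$. Letting $n\to\infty$ shows that $\Delta(p^k)\le-0.04$ for infinitely many $k$.

For $m=1,2,\dots$, hold the weight at $1/m$ for at least $m$ steps, and continue until $\Delta(p^k)\le-0.04$. Each stage is finite, and the resulting schedule satisfies (9). It also has $\liminf_k\Delta(p^k)\le-0.04$. By lower semicontinuity of $\mathrm{KL}(h\|\cdot)$, the iterates cannot converge to $p_{\rm data}$. ∎
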